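\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{a4wide}
\usepackage{amssymb,amsmath,amsthm,mathtools}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\zr}{z_{\mathrm{ref}}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\jx}{\langle x\rangle}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\title{Desynchronization of delayed neural fields under\\ output proportional feedback with arbitrary latency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\paragraph{Keywords.} delayed neural fields, feedback delay, high-gain feedback, desynchronization, phase mixing, deep brain stimulation.

\paragraph{Abstract.}
High-gain proportional feedback on one population is known to stabilize a class of two-population delayed neural fields when the loop reacts instantaneously. We show that it still suppresses collective oscillations when the loop has an arbitrarily long latency. Each stimulated site then keeps oscillating, but the phases mix. For every sufficiently large gain $k$, the stimulated activity converges weakly and the unstimulated activity converges uniformly. Smooth bounded disturbances of the stimulated population are attenuated in spatial averages by a factor $O(1/k)$. We assume bounded sigmoidal activations, smooth data on convex domains, stimulation of the whole first population, outgoing synapses of that population that vanish near its boundary, and the usual small-gain condition on the second population. We also assume a spatial gradient of the local periods, which cannot be dropped and can always be obtained by choosing the reference. The loop is closed from a smooth state, after an open-loop priming pulse.

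\section{Introduction}

We study the delayed neural fields of \cite{CDPS,DCPS}, written as
\begin{subequations}\label{eq:z}
\begin{align}
\tau_1(r)\,\partial_t z_1(r,t)&=-z_1(r,t)+S_1\big(v_1(r,t)+\alpha(r)u(r,t)\big),\\
\tau_2(r)\,\partial_t z_2(r,t)&=-z_2(r,t)+S_2\big(v_2(r,t)\big),\\
v_i(r,t)&=I_i^\star(r)+\nu_i(r,t)+\sum_{j=1}^2\int_{\Omega_j}w_{ij}(r,r')\,z_j\big(r',t-d_{ij}(r,r')\big)\dd r'.
\end{align}
\end{subequations}
Population $i$ occupies a compact set $\Omega_i\subset\R^q$ and has activity $z_i$, time constant $\tau_i$, activation function $S_i$ and constant input $I^\star_i$. The $w_{ij}$ are synaptic kernels and the $d_{ij}\in[0,\bar d]$ are axonal delays. The first population receives the stimulation $u$, with efficacy $\alpha$, and a disturbance $\nu_1=\nu$. We take $\nu_2=0$. The model describes two brain nuclei whose collective oscillations are associated with Parkinson's disease. The strategy proposed in \cite{CDPS,DCPS} to remove these oscillations is the feedback
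\begin{equation}\label{eq:cont}
u(r,t)=-k\big(z_1(r,t-\delta)-\zr(r)\big),
\end{equation}
where $\delta\geq0$ is the latency due to acquisition, processing and actuation.

For $\delta=0$ and large $k$, the closed loop is input-to-state stable under a small-gain condition on $w_{22}$ \cite{CDPS}, at an equilibrium that exists when the $S_i$ are bounded \cite{BTCA}. In \cite{CDPS}, a positive latency is handled through the robustness that this stability provides, which is informative when $\delta$ is small. The later control results \cite{BR,BCA,TC} address other questions. Yet the latency of a device need not be small compared with $\tau_1$, and a high gain destabilizes a loop with a fixed delay. One may therefore expect \eqref{eq:cont} to fail beyond some delay margin.

In this paper, we prove that, under assumptions (A1)--(A4) below and after a suitable start-up, there is no delay margin for the suppression of \emph{collective} oscillations. The reason lies in two features that are central in \cite{BTCA}: the activations are bounded, and the feedback, unlike the synaptic coupling, is not compact. Because $S_1$ is bounded, a high gain turns each site into a relay oscillator that feels the network only at order $1/k$. Because the feedback acts site by site, these oscillators may have a continuum of periods. Their phases then spread out, and the compact coupling sees only their mean. The main difficulty is to exclude every residual synchronization at a finite gain, starting from a state that is far from incoherent.

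Desynchronization by delayed feedback goes back to \cite{PHT,RP}, where a mean field is fed back to self-sustained oscillators and the delay is a design parameter. For a single site, periodic solutions under relay or steep delayed feedback are classical \cite{FFS,Walther}. The damping mechanism is the Landau damping of the Kuramoto model \cite{SMM,FGG,Dietert}. The closest tool is Dietert's energy functional \cite[Theorem~1]{Dietert}, which gives a global estimate for the sine coupling by using its skew-Hermitian structure in Fourier variables. Our phase equation lacks that structure. We use a functional of the same form, but compute its derivative by counting collisions between pairs of phases, in the spirit of interaction Morawetz estimates \cite{CKSTT}.

\section{Main result}

We make the following assumptions, where smooth means $C^\infty$.
\begin{itemize}
\item[(A1)] Each $S_i$ is non-decreasing and $S_i'$ is a Schwartz function, as for the logistic function. We normalize $S_1(-\infty)=0$ and $S_1(+\infty)=1$.
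\item[(A2)] Each $\Omega_i$ is compact and convex, with non-empty interior. The functions $\tau_i>0$, $\alpha>0$, $I_i^\star$, $w_{ij}$ and $d_{ij}$ are smooth, except that $w_{22}$ and $d_{22}$ need only be continuous. The kernels $w_{i1}(r,r')$ vanish for $r'$ in a neighborhood of $\partial\Omega_1$.
\item[(A3)] $\ell_2\|w_{22}\|_{L^2}<1$, where $\ell_2:=\sup S_2'$.
\item[(A4)] The reference $\zr:\Omega_1\to(0,1)$ is smooth, and the function $P:=p^++p^-$, where
\[
p^+:=\tau_1\log\frac{e^{\delta/\tau_1}-\zr}{1-\zr},\qquad
p^-:=\tau_1\log\frac{e^{\delta/\tau_1}-1+\zr}{\zr},
\]
has a nowhere vanishing derivative along some fixed direction.
\end{itemize}
Assumption (A3) is the condition already used for $\delta=0$ (see \cite{CDPS} and \cite[Assumption~3.1]{BCA}). No smallness is required of $w_{11}$, $w_{12}$, $w_{21}$ or any delay.

A \emph{start-up} is a pair $(u_0,\chi)$ of smooth functions of $t\geq0$ that vanish near $0$ and satisfy $u_0=0$ and $\chi=1$ after some time $T_0$. We apply
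\begin{equation}\label{eq:start}
u(r,t)=u_0(t)-k\chi(t)\big(z_1(r,t-\delta)-\zr(r)\big),
\end{equation}
which is exactly \eqref{eq:cont} for $t\geq T_0$.

An initial history on $[-\bar d,0]$ and a smooth disturbance $\nu$ are called \emph{$R$-regular data} if $\|\nu\|_{C^4}\leq R$ and the solution with $u=0$ is smooth on $[-\bar d,\infty)$, with derivatives of order $0$ to $4$ bounded by $R$ on $[-\bar d,0]$. For $z_2$, only time derivatives, continuous in $(r,t)$, are required. Every sustained regime of the unstimulated field is of this kind (see Section~\ref{sec:rem}).

\begin{thm}\label{th:main}
Let $\delta>0$ and $R>0$ be arbitrary, and assume \emph{(A1)--(A4)}. There exist a start-up and $k^\star>0$ with the following property. For each $k\geq k^\star$, there is $(\bar z_1,\bar z_2)\in C(\Omega_1)\times C(\Omega_2)$, with $\bar z_1=p^+/P+O(1/k)$, such that every solution of \eqref{eq:z}, \eqref{eq:start} with $R$-regular data satisfies:
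\begin{itemize}
\item[(i)] For every $\varphi\in C^1(\Omega_1)$ vanishing near $\partial\Omega_1$ and every $T>0$,
\[
\int_0^T\Big(\big|\langle\varphi,z_1(\cdot,t)-\bar z_1\rangle_{L^2}\big|^2+\|z_2(\cdot,t)-\bar z_2\|_{L^2}^2\Big)\dd t
\leq C_k+\frac{C}{k^2}\|\nu\|^2_{H^2(\Omega_1\times(0,T))}.
\]
The constants do not depend on $T$ or on the $R$-regular data, and $C$ does not depend on $k$.
\item[(ii)] If $\nu\in H^2(\Omega_1\times\R_+)$, in particular if $\nu=0$, then as $t\to\infty$,
\[
z_1(\cdot,t)\rightharpoonup\bar z_1\ \text{ weakly in }L^2(\Omega_1),\qquad z_2(\cdot,t)\to\bar z_2\ \text{ uniformly},
\]
and the synaptic inputs $v_1$ and $v_2$ converge uniformly.
\item[(iii)] For every $r\in\Omega_1$,
\[
\limsup_{t\to\infty}z_1(r,t)-\liminf_{t\to\infty}z_1(r,t)=1-e^{-\delta/\tau_1(r)}+O(1/k).
\]
\end{itemize}
\end{thm}

The proof first describes each site through its switching times (Lemmas~\ref{lem:start}--\ref{lem:diff}). It then bounds the synchrony that a perturbation of these times can create (Lemmas~\ref{lem:mix} and~\ref{lem:train}). A small-gain argument closes the loop.

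\paragraph{Notation.}
We write $\Omega=\Omega_1$ and $\tau=\tau_1$, choose coordinates so that $\partial_{r_1}P\neq0$, and take $k$ large. Constants $C$ may depend on the model, $\delta$, $R$ and the test function. Constants $C_k$ may also depend on $k$. A quantity is \emph{moderate} if it is $O(k^n)$ for some $n$, and \emph{negligible}, or $O(k^{-\infty})$, if it is $O(k^{-n})$ for all $n$. We set $\jx:=1+k|x|$. For a function $f$ of $r$, of a time variable ($t$ or $s$), and possibly of a third variable $x$, the symbol $D$ denotes derivatives in $r$ and time only, and
\[
[f]:=\sum_{|\beta|\leq2}|D^\beta f|.
\]
Fix $c_1,c_2$ with $\max\zr<c_1<c_2<1$. Since $p^\pm>\delta$, we can fix $\eps>0$ such that $4\eps<\delta$, $\delta+4\eps<p^\pm$ and $\zr e^{2\eps/\tau}\leq c_1$ on $\Omega$. Set $X:=[-\delta-2\eps,-\eps]$.

\begin{lem}\label{lem:start}
There is a start-up, independent of $k$, such that the following holds uniformly for $R$-regular data. The function $v=v_1$ satisfies
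\begin{equation}\label{eq:v}
|v|\leq C,\qquad |D^\beta v|\leq Ck^{|\beta|-1}\quad(1\leq|\beta|\leq4).
\end{equation}
Moreover, there is a function $t_0\geq T_0+\delta+2\eps$ on $\Omega$, bounded in $C^1$ and moderate in $C^4$, such that
\[
E_0(r,x):=z_1(r,t_0(r)+x)-\zr(r)e^{-(x+\delta)/\tau(r)}
\]
is negligible in $C^4(\Omega\times X)$.
\end{lem}

\begin{proof}
Since the $S_i$ are bounded, $z_i$, $\partial_tz_i$ and $v_i$ are bounded whatever the control. Choose $U$ such that $S_1(v_1+\alpha U)\geq(1+c_2)/2$. Then choose $T_1>1+\delta$ such that $u=U$ on $[1,T_1]$ forces $z_1\geq c_2$ on $[T_1-\delta,T_1]$. Pick $T_0\in(T_1,T_1+\delta)$ with $c_2e^{-(T_0-T_1)/\tau}\geq c_1$. Let $u_0=U$ on $[1,T_1]$, and let $\chi$ increase from $0$ to $1$ within $(T_1,T_0)$. As $S_1\geq0$, we have $z_1\geq c_1$ on $[T_1-\delta,T_0]$.

Differentiating \eqref{eq:z} in time shows by induction that the solution is smooth in $t$, with $|\partial_t^jz_i|\leq Ck^{j-1}$ for $1\leq j\leq4$. Derivatives of $v_1$ in $(r,t)$ involve only time derivatives of $z_1$ and $z_2$, which gives \eqref{eq:v}. By the method of steps, $z_1$ is moderate in $C^4$ on any fixed time interval.

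Let $A:=v_1+\alpha u$. On $[0,T_1]$, the solution does not depend on $k$, and $z_1$ is bounded in $C^1$. On $[T_1,T_0]$, we have $t-\delta\leq T_1$ and $z_1(r,t-\delta)\geq c_1$, so that $|\nabla_rA|\leq C(1+k\chi)\leq C(1+|A|)$. Hence $\nabla_rS_1(A)$ is bounded, and $z_1(\cdot,T_0)$ is bounded in $C^1$. Thus $t_0:=T_0+\delta+\tau\log(z_1(\cdot,T_0)/\zr)$ has the stated bounds. For $t\geq T_0$,
\[
z_1(r,t)=\zr e^{-(t-t_0+\delta)/\tau}+\frac1\tau\int_{T_0}^te^{-(t-t')/\tau}S_1(A(r,t'))\dd t'.
\]
It follows that $z_1\geq\zr e^{\eps/\tau}$ on $[T_0-\delta,t_0-\delta-\eps]$, hence $A\leq C-k/C$ on $[T_0,t_0-\eps]$. On this interval, which contains $t_0+X$, the integral is negligible in $C^4$ by (A1).
\end{proof}

We multiply $v_1$ by a cutoff that vanishes near $t=0$ and equals $1$ for $t\geq1$, and extend it by zero. The result, denoted $v^+$, satisfies \eqref{eq:v} on $\Omega\times\R$. For $t\geq T_0$, the equation
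\begin{equation}\label{eq:site}
\tau\,\partial_ty=-y+S\big(v-k\alpha(y(t-\delta)-c)\big)
\end{equation}
holds for two choices of $(y,c,S,v)$:
\[
(+)\quad(z_1,\ \zr,\ S_1,\ v^+),\qquad\qquad(-)\quad(1-z_1,\ 1-\zr,\ 1-S_1(-\,\cdot),\ -v^+).
\]
In both cases, $p=p^\pm$ satisfies $(1-c)e^{(p-\delta)/\tau}=1-ce^{-\delta/\tau}$. We treat them together and omit the sign.

Consider a half-cycle in which $y$ falls through $c$ near time $s-\delta$, so that the activation switches from $0$ to $1$ near time $s$. In the variable $x=t-s$, the profile expected for $k=\infty$ is
\[
Y_\infty(x):=ce^{-(x+\delta)/\tau}\quad(x\leq0),\qquad Y_\infty(x):=1-(1-c)e^{-(x-p+\delta)/\tau}\quad(x\geq0).
\]
Let $L:=\max_{\pm,r}p^\pm$, and let $\chi_0$ be a smooth function that increases from $0$ to $1$ within $(-2\eps,-\eps)$. Given a function $E(r,s,x)$ on $\Omega\times\R\times X$, define $Y(r,s,x)$ for $x\in[-\delta-2\eps,L]$ by the method of steps:
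\begin{equation}\label{eq:Y}
\begin{aligned}
&Y=(1-\chi_0)Y^0+\chi_0Y^1,\qquad Y^0=Y_\infty+E\ \text{ on }X,\\
&\tau\partial_xY^1=-Y^1+S(A)\ \text{ for }x\geq-2\eps,\qquad Y^1(-2\eps)=Y^0(-2\eps),\\
&A(x)=v(r,s+x)-k\alpha\big(Y(x-\delta)-c\big).
\end{aligned}
\end{equation}
The cutoff only serves to make $Y$ as smooth as $E$. Define the duration $\Pi(r,s)$ of the half-cycle by $1-Y(\eps)=(1-c)e^{-(\eps-\Pi+\delta)/\tau}$. Then, for $x\geq\eps$,
\begin{equation}\label{eq:N}
1-Y(x)=(1-c)e^{-(x-\Pi+\delta)/\tau}+N(x),\qquad\tau\partial_xN=-N+1-S(A),\quad N(\eps)=0.
\end{equation}
Finally, set $E^\sharp(r,s,x):=N(r,s,\Pi(r,s)+x)$ for $x\in X$. By construction:
\begin{itemize}
\item[$(\ast)$] If $y$ solves \eqref{eq:site} for $t\geq s-2\eps$ and $y(s+\cdot)=Y_\infty+E(r,s,\cdot)$ on $X$, then $y(s+\cdot)=Y(r,s,\cdot)$. Moreover, $1-y$ satisfies the same hypotheses for the opposite sign, at time $s+\Pi(r,s)$ and with remainder $E^\sharp(r,s,\cdot)$.
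\end{itemize}

\begin{lem}\label{lem:step}
Let $v$ satisfy \eqref{eq:v}, let $\|E\|_{C^4}\leq1/k$, and let $k$ be large. Then $\Pi$ and $E^\sharp$ are well defined, $\Pi$ is moderate in $C^4$, $E^\sharp$ is negligible in $C^4$, and
\begin{equation}\label{eq:Pi}
\|\Pi-p\|_{C^1}\leq C/k,\qquad\|\Pi\|_{C^2}\leq C.
\end{equation}
For $-2\eps\leq x\leq p-\eps/2$ and $j\in\{0,1,2\}$,
\begin{equation}\label{eq:Yb}
|Y-Y_\infty|\leq C/k,\qquad|\partial_x^jY|+|D\partial_x^jY|+|x\,\partial_x^{j+1}Y|\leq C\,\Gamma_j(x),
\end{equation}
where $\Gamma_0:=1$ and $\Gamma_1=\Gamma_2:=1+k\jx^{-2}$. The same statement holds with $C^3$ in place of $C^4$.
\end{lem}

\begin{proof}
Since \eqref{eq:Y} is solved in a bounded number of steps, $Y$ and $A$ are moderate in $C^4$. On the \emph{window} $-2\eps\leq x\leq\eps$, we have
\begin{equation}\label{eq:A}
A=v(r,s+x)+k\alpha c(1-e^{-x/\tau})-k\alpha E(x-\delta).
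\end{equation}
Hence $\operatorname{sign}(x)A\geq\jx/C-C$ and $|DA|\leq C\jx$, while $\partial_xA$ and all second derivatives of $A$ are $O(k)$. By (A1), $\Sigma:=S(A)$ satisfies
\begin{equation}\label{eq:Sig}
|\Sigma-\mathbf 1_{x>0}|+|D\Sigma|+\frac{|\partial_x\Sigma|+|D\partial_x\Sigma|+|D^2\Sigma|}{k}+\frac{|\partial_x^2\Sigma|}{k^2}\leq\frac{C}{\jx^{3}}.
\end{equation}
Variation of constants gives
\[
(1-c)e^{(\Pi-\delta)/\tau}=1-ce^{-\delta/\tau}-e^{-2\eps/\tau}E(-2\eps)-\frac1\tau\int_{-2\eps}^{\eps}e^{x/\tau}(\Sigma-\mathbf 1_{x>0})\dd x.
\]
As $\int\jx^{-3}\dd x=1/k$, the assertions on $\Pi$ follow. In the same way, $|Y-Y_\infty|\leq C/k$ for $x\leq\eps$.

Since $N\geq0$, \eqref{eq:N} gives $Y\leq Y_\infty+C/k$ for $x\geq\eps$ as well. Now $Y_\infty<c$ on $(-\delta,p-\delta)$. Therefore $A\geq k/C$ on the \emph{tail} $\eps\leq x\leq p-\eps/2$. There, $1-\Sigma$ and $N$ are negligible in $C^4$, and \eqref{eq:Sig} remains valid. The tail contains $\Pi+X$, so $E^\sharp$ is well defined and negligible in $C^4$. Finally, \eqref{eq:Yb} follows from \eqref{eq:Sig}, from the equation $\tau\partial_xY^1=-Y^1+\Sigma$, and from $k|x|\leq\jx$.
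\end{proof}

We next compare a half-cycle with a stationary one. Let $[E]_X(r,s)$ be the supremum over $x\in X$ of the sum of the moduli of all derivatives of $E$ in $(r,s,x)$ of order $0$ to $2$.

\begin{lem}\label{lem:diff}
Let $(v,E)$ be as in Lemma~\ref{lem:step}. Let $(\bar v,\bar E)$ be independent of $s$, with $\|\bar v\|_{C^4}\leq C$ and $\|\bar E\|_{C^3}\leq1/k$, and denote by a bar the objects built from this pair. Set
\[
\Delta(r,s):=[E-\bar E]_X(r,s)+\int_{-2\eps}^{L}\jx^{-2}\,[v-\bar v](r,s+x)\dd x.
\]
Then, pointwise in $(r,s)$,
\[
[\Pi-\bar\Pi]+\sup_{x\leq p-\eps/2}[Y-\bar Y]\leq C\Delta,\qquad[E^\sharp-\bar E^\sharp]_X\leq O(k^{-\infty})\Delta.
\]
\end{lem}

\begin{proof}
On the window, \eqref{eq:A} gives $|A-\bar A|\leq C$ and $|DA|+|D\bar A|+|D^2\bar A|\leq C\jx$. We apply the chain rule, writing the term that contains $D^2A$ as
\[
S'(A)D^2A-S'(\bar A)D^2\bar A=S'(A)D^2(A-\bar A)+\big(S'(A)-S'(\bar A)\big)D^2\bar A.
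\]
By (A1), this yields
\[
[\Sigma-\bar\Sigma](x)\leq C\jx^{-2}[A-\bar A](x)\leq C\jx^{-2}\big([v-\bar v](r,s+x)+k[E-\bar E]_X\big).
\]
On the tail, the derivatives of $S$ are negligible between $A$ and $\bar A$, while those of $A$ and $\bar A$ are moderate. Hence
\begin{equation}\label{eq:tail}
[\Sigma-\bar\Sigma](x)\leq O(k^{-\infty})\big([v-\bar v](r,s+x)+[Y-\bar Y](x-\delta)\big).
\end{equation}
Note that $\int\jx^{-2}\dd x=2/k$ and $\int_{-2\eps}^L[v-\bar v](r,s+x)\dd x\leq Ck^2\Delta$. Integrating the equation of $Y^1-\bar Y^1$ gives
\[
\sup_x[Y-\bar Y]\leq C\Delta+O(k^{-\infty})\sup_x[Y-\bar Y],
\]
and the last term is absorbed. The bound on $\Pi-\bar\Pi=\tau\log\frac{1-Y(\eps)}{1-\bar Y(\eps)}$ follows, because the numerator and the denominator are bounded in $C^2$ and bounded away from zero.

The embedding $W^{1,1}\subset L^\infty$ in the variable $x$ bounds $(v-\bar v)(r,s+x)$ and its first derivatives by $Ck^2\Delta$. Then \eqref{eq:Y} gives $|\partial_x(Y-\bar Y)|\leq Ck^2\Delta$. Thus $\Sigma-\bar\Sigma$ and its first derivatives in $(r,s,x)$ are $O(k^{-\infty})\Delta$ on the tail. The same bound follows there for all derivatives of $N-\bar N$ of order at most two: use the equation \eqref{eq:N} for those that involve $\partial_x$, and integrate \eqref{eq:tail} for the others. To conclude, write
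\[
E^\sharp-\bar E^\sharp=(N-\bar N)(\Pi+x)+(\Pi-\bar\Pi)\int_0^1\partial_x\bar N\big(\bar\Pi+\lambda(\Pi-\bar\Pi)+x\big)\dd\lambda,
\]
and use \eqref{eq:Pi} together with the fact that $\bar N$ is negligible in $C^3$ on the tail.
\end{proof}

The damping comes from the next lemma, which does not involve neural fields. Let $\T:=\R/\mathbb Z$, let $\II$ be a compact interval, and let $g\in C^1(\R)$ be non-negative and supported in $\II$. Given a real phase $\Theta(\omega,t)$ with $\partial_\omega\Theta>0$, define for $\theta\in\T$ the positive measure $f_{\theta,t}$ on $\II$ by
\[
\langle f_{\theta,t},\varphi\rangle:=\sum_{\omega\,:\,\Theta(\omega,t)\equiv\theta\ (\mathrm{mod}\ 1)}\frac{g(\omega)\varphi(\omega)}{\partial_\omega\Theta(\omega,t)}.
\]
It describes the oscillators whose phase is $\theta$. Indeed, for $\Psi\in C(\II\times\T)$, a change of variables gives
\begin{equation}\label{eq:cov}
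\int_\II g(\omega)\Psi(\omega,\Theta(\omega,t))\dd\omega=\int_\T\langle f_{\theta,t},\Psi(\cdot,\theta)\rangle\dd\theta.
\end{equation}
We measure synchrony by $m(\theta,t):=\|f_{\theta,t}-g\|_{H^{-1}(\R)}$.

\begin{lem}\label{lem:mix}
Assume $1/M\leq|\II|\leq M$ and $\|g\|_{C^1}\leq M$. There are $\eta,C>0$, depending only on $M$, with the following property. Let $\xi\in C^2(\II\times\T\times[t_*,\infty))$ and $\Theta\in C^2(\II\times[t_*,\infty))$ satisfy
\[
\partial_t\Theta=\omega+\xi(\omega,\Theta,t),\qquad\partial_\omega\Theta>0,\qquad|\partial_\omega\xi|\leq\eta.
\]
Then, for all $t\geq t_*$,
\begin{equation}\label{eq:mix}
\int_{t_*}^t\|m(\cdot,t')\|^2_{L^2(\T)}\dd t'\leq\EE_*+C\int_{t_*}^t\|\xi(\cdot,\cdot,t')\|^2_{H^2(\II\times\T)}\dd t',
\end{equation}
where $\EE_*$ depends only on $M$ and on bounds for $1/\partial_\omega\Theta$ and $|\partial^2_\omega\Theta|$ at time $t_*$.
\end{lem}

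\begin{proof}
Let $G:=e^{-|\omega-\omega'|}$, and abbreviate $g(\omega')$ and $\Theta(\omega',t)$ as $g_\circ$ and $\Theta_\circ$. The Fourier transform of $\mathrm{p.v.}\,e^{-|\omega|}/\omega$ is $-2i\arctan\kappa$. Convolution with this kernel, denoted $\mathcal H$, is therefore bounded on $H^1(\R)$. For $n\geq1$ and $\phi_n:=ge^{2\pi in\Theta}$, Plancherel's formula gives
\begin{align*}
B_n(t)&:=\pi\|g\|_{L^2}^2-\iint gg_\circ G\,\frac{\sin(2\pi n(\Theta-\Theta_\circ))}{\omega-\omega'}\dd\omega\dd\omega'\\
&\phantom{:}=\frac1\pi\int\Big(\frac\pi2-\arctan\kappa\Big)|\hat\phi_n(\kappa)|^2\dd\kappa\ \geq0.
\end{align*}
Let $\gamma:=\min\partial_\omega\Theta(\cdot,t_*)$. At time $t_*$, one integration by parts gives $|\hat\phi_n(\kappa)|=O(1/(2\pi n\gamma-\kappa))$ for $\kappa\leq\pi n\gamma$. For $\kappa\geq\pi n\gamma$, the weight is $O(1/n)$. Hence $B_n(t_*)=O(1/n)$. The energies
\[
\EE_\lambda(t):=\sum_{n\geq1}\frac{\lambda^n}{\pi n}B_n(t)\geq0,\qquad0<\lambda<1,
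\]
thus satisfy $\EE_\lambda(t_*)\leq\EE_*$ uniformly in $\lambda$.

The quotient $Q:=(\partial_t\Theta-\partial_t\Theta_\circ)/(\omega-\omega')$ is continuous up to the diagonal. With the Poisson kernel $\mathcal P_\lambda(\theta)=1+2\sum_{n\geq1}\lambda^n\cos2\pi n\theta$, we have
\[
-\dot\EE_\lambda=\iint gg_\circ GQ\,\big(\mathcal P_\lambda(\Theta-\Theta_\circ)-1\big)\dd\omega\dd\omega'.
\]
Apply \eqref{eq:cov} in both variables. The map $(\theta,\theta',t)\mapsto\langle f_{\theta,t}\otimes f_{\theta',t},GQ\rangle$ is continuous, because $g$ vanishes at the ends of $\II$. As $\lambda\to1$, $-\dot\EE_\lambda$ therefore converges locally uniformly in $t$ to
\[
\mathcal D:=\int_\T\langle f\otimes f,GQ\rangle\dd\theta-\langle g\otimes g,GQ\rangle,\qquad f=f_{\theta,t}.
\]
In particular, $\int_{t_*}^t\mathcal D\leq\EE_*$.

To compute $\mathcal D$, set $\Lambda(\omega,\omega',\theta):=(\xi(\omega,\theta,t)-\xi(\omega',\theta,t))/(\omega-\omega')$. Two distinct atoms of $f$ have the same phase modulo $1$, so that $Q=1+\Lambda$ at such a pair. On the diagonal, $Q=1+\Lambda+\partial_\theta\xi\,\partial_\omega\Theta$. Hence
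\[
\langle f\otimes f,GQ\rangle=\langle f\otimes f,G(1+\Lambda)\rangle+\langle f,g\,\partial_\theta\xi\rangle.
\]
For any Lipschitz function $a$, symmetry gives $\iint gg_\circ G\,\frac{a(\omega)-a(\omega')}{\omega-\omega'}=2\int g\,a\,\mathcal Hg$. Together with \eqref{eq:cov}, this yields
\[
\langle g\otimes g,GQ\rangle=\langle g\otimes g,G\rangle+2\int_\T\langle f,\xi\,\mathcal Hg\rangle\dd\theta,\qquad\langle g\otimes g,G\Lambda\rangle=2\langle g,\xi\,\mathcal Hg\rangle.
\]
Let $\tilde f:=f-g$. We have $\int_\T\tilde f\dd\theta=0$, $\int_\T\partial_\theta\xi\dd\theta=0$ and $\langle\tilde f\otimes\tilde f,G\rangle=2m^2$. Since $G\Lambda$ is symmetric, we obtain the identity
\begin{equation}\label{eq:id}
\mathcal D=\int_\T\Big(2m^2+\langle\tilde f\otimes(f+g),G\Lambda\rangle+\langle\tilde f,\,g\,\partial_\theta\xi-2\xi\,\mathcal Hg\rangle\Big)\dd\theta.
\end{equation}

Fix $\theta$ and let $\Xi:=\|\xi\|_{H^2(\II)}+\|\partial_\theta\xi\|_{H^1(\II)}$. Since $|\langle\tilde f,\varphi\rangle|\leq Cm\|\varphi\|_{H^1(\II)}$, the last term of \eqref{eq:id} is bounded by $Cm\,\Xi$, and the mass of $f$ is at most $C(1+m)$. The formula $\Lambda=\int_0^1\partial_\omega\xi(\omega'+\sigma(\omega-\omega'))\dd\sigma$ and Minkowski's inequality give $|\Lambda|\leq\eta$ and $\sup_{\omega'}\|(G\Lambda)(\cdot,\omega')\|_{H^1(\II)}\leq C\Xi$. The middle term is thus bounded both by $C(1+m)m\,\Xi$ and by $C(1+m)^2\eta$. Using the first bound if $m\leq1$ and the second if $m>1$, it is at most $Cm\,\Xi+C\eta m^2$. For small $\eta$, we conclude that $\mathcal D\geq\int_\T(m^2-C\Xi^2)\dd\theta$, which proves \eqref{eq:mix}.
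\end{proof}

From now on, fix $T>0$ and let $\varrho(t):=\min(1,e^{T-t})$. Denote by $\|\cdot\|_T$ the $L^2$ norm for the measure $\varrho(t)\dd t$ on $\R_+$, or $\varrho(t)\dd r\dd t$ for functions that also depend on $r$. This norm is finite on bounded functions, and no constant below depends on $T$. We repeatedly use that
\begin{equation}\label{eq:shift}
\|f(r,F(r,t))\|_T\leq C\|f\|_T+C\sup|f|\qquad\text{if }|F-t|\leq C\text{ and }\partial_tF\geq1/2.
\end{equation}
For a pure delay $F=t-d$, the first constant can be taken equal to $1$, since $\varrho$ is non-increasing. The next lemma transfers Lemma~\ref{lem:mix} to sequences of switching times.

\begin{lem}\label{lem:train}
Let $K$ be a compact subset of the interior of $\Omega$ and let $M\geq1$. There are $\eta,C>0$ with the following property. Let $\bar P$, $h$ and $s_0$ be of class $C^2$, with
\[
\|\bar P\|_{C^2},\ \|h\|_{C^2},\ \|s_0\|_{C^1}\leq M,\qquad\bar P,\ |\partial_{r_1}\bar P|\geq1/M,\qquad\|h\|_{C^1}\leq\eta,
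\]
and define $s_{n+1}(r):=s_n(r)+\bar P(r)+h(r,s_n(r))$. Let $\psi(r,s,x)$ be of class $C^1$ and supported in $K\times\R\times[-M,M]$, with $|\psi|+|D\psi|+|x\,\partial_x\psi|\leq\Gamma(x)$ for some $\Gamma\in L^2\cap L^\infty$. Then
\[
\mathcal R(t):=\int_\Omega\bigg(\sum_{n\geq0}\psi(r,s_n,t-s_n)-\frac1{\bar P}\int_\R\psi(r,s,t-s)\dd s\bigg)\dd r
\]
satisfies $\|\mathcal R\|_T\leq C'+C\|\Gamma\|_{L^2}\|[h]\|_T$, where $C'$ depends only on $K$, $M$, $\Gamma$ and a bound for $\|s_0\|_{C^2}$.
\end{lem}

\begin{proof}
Split $\psi$ by a finite partition of unity in $x$ into pieces supported in intervals $|x-a|\leq1/(4M)$, such that only the piece with $a=0$ meets a neighborhood of $x=0$. After translation by $a$, each piece satisfies the hypothesis with $C\Gamma(\cdot+a)$, and the translation only shifts $\mathcal R$ in time. We may therefore assume that $\psi$ is supported in $|x|\leq1/(4M)$.

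It suffices to estimate the integral over each line parallel to the $r_1$-axis that meets $K$, and then to integrate over the remaining coordinates. On such a line, use $\omega=1/\bar P$ as the coordinate. It ranges over an interval $\II$ whose length is bounded above and below. Let $g\geq0$ be the restriction of a fixed smooth cutoff that equals $1$ on $K$ and vanishes near $\partial\Omega$.

We interpolate the recursion by a flow. Let $\chi_1$ be a smooth function that increases from $0$ to $1$ within $(1/4,3/4)$. For $\theta\in[0,1]$, let $t\mapsto\sigma(\omega,\theta,t)$ be the inverse of $s\mapsto s+\theta/\omega+\chi_1(\theta)h(\omega,s)$. Define $\xi$ by
\[
\omega+\xi(\omega,\theta,t):=\Big(\frac1\omega+\chi_1'(\theta)\,h\big(\omega,\sigma(\omega,\theta,t)\big)\Big)^{-1}.
\]
This function vanishes near $\theta=0$ and $\theta=1$, so it extends periodically. We have $\|\xi\|_{C^1}\leq C\eta$, and the derivatives of $\xi$ of order at most two are bounded by $C[h](\omega,\sigma)$. Let $\Theta$ solve $\partial_t\Theta=\omega+\xi(\omega,\Theta,t)$ with $\Theta(\omega,s_0(\omega))=0$. It takes the value $n+\theta$ at time $s_n+\theta/\omega+\chi_1(\theta)h(\omega,s_n)$. In particular,
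\begin{equation}\label{eq:pass}
\Theta(\omega,s_n+\theta/\omega)=n+\theta\qquad(|\theta|\leq1/4,\ n\geq0).
\end{equation}

The slope $J:=\partial_\omega\Theta$ satisfies $|J|\leq C_1$ at time $s_0(\omega)$, with $C_1$ depending only on $M$. It solves $\partial_tJ=1+\partial_\omega\xi+\partial_\theta\xi\,J$. For small $\eta$, the right-hand side is at least $1/2$ whenever $|J|\leq C_1+1$. Hence there is $t_*\leq C$ such that $J\geq1$, $\Theta\geq1$ and $\sigma\geq0$ for all $t\geq t_*$. Lemma~\ref{lem:mix} applies. Integrating \eqref{eq:mix} against $-\varrho'(t)\dd t$ gives
\begin{equation}\label{eq:mw}
\int_{t_*}^\infty\varrho(t)\|m(\cdot,t)\|_{L^2(\T)}^2\dd t\leq\EE_*+C\int_0^\infty\!\!\int_\II\varrho(s)\,[h]^2\dd\omega\dd s.
\end{equation}

For $|\theta|\leq1/2$, set $\Psi(\omega,\theta,t):=|\mathrm dr_1/\mathrm d\omega|\,\psi(\omega,t-\theta/\omega,\theta/\omega)$. It vanishes for $|\theta|\geq1/4$, and we extend it periodically. By \eqref{eq:pass} and \eqref{eq:cov}, the contribution of the line to $\mathcal R(t)$, for $t\geq t_*$, is
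\[
\int_\T\langle f_{\theta,t}-g,\Psi(\cdot,\theta,t)\rangle\dd\theta.
\]
Since $|\Psi|+|\partial_\omega\Psi|\leq C\Gamma(\theta/\omega)$, this is bounded by $C\|\Gamma\|_{L^2}\|m(\cdot,t)\|_{L^2(\T)}$. The result follows from \eqref{eq:mw}, the times $t\leq t_*$ being accounted for in $C'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
To half-cycles of each sign we associate the localized waveforms
\[
\zeta^+:=\Phi^+Y^+,\qquad\zeta^-:=\Phi^-(1-Y^-),\qquad\Phi^\pm(r,s,x):=\chi_0(x)-\chi_0(x-\Pi^\pm(r,s)).
\]
They are supported in $-2\eps\leq x\leq p^\pm-\eps/2$. Moreover, $\Phi^\pm\geq0$ and $\int\Phi^\pm\dd x=\Pi^\pm$.

\smallskip\noindent\emph{Step 1: the limit state.}
Let $\mathcal B$ be the closure in $C(\Omega\times X)$ of the ball $\|E\|_{C^4}\leq1/k$. It is convex and compact, and its elements satisfy $\|E\|_{C^3}\leq1/k$. Consider the quadruples $(\bar z_1,\bar z_2,\bar E^+,\bar E^-)$ of continuous functions with $|\bar z_1|\leq2$, $|\bar z_2|\leq\sup|S_2|$ and $\bar E^\pm\in\mathcal B$. Set
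\[
\bar v_i:=I_i^\star+\sum_j\int_{\Omega_j}w_{ij}(\cdot,r')\bar z_j(r')\dd r',
\]
so that $\|\bar v_1\|_{C^4}\leq C$. Build the half-cycles with data $(\pm\bar v_1,\bar E^\pm)$, put $\bar P:=\bar\Pi^++\bar\Pi^-$, and map the quadruple to
\[
\Big(\frac1{\bar P}\int(\bar\zeta^++\bar\zeta^-)\dd x,\quad S_2(\bar v_2),\quad(\bar E^-)^\sharp,\quad(\bar E^+)^\sharp\Big).
\]
This map is continuous for the uniform norm. By Lemma~\ref{lem:step}, it preserves the set of quadruples and has an equicontinuous image. Schauder's theorem provides a fixed point, which we keep from now on. By \eqref{eq:Pi} and \eqref{eq:Yb}, $\bar z_1$ is within $O(1/k)$ of the mean of the $P$-periodic function obtained by gluing $Y^+_\infty$ and $1-Y^-_\infty$. This function solves $\tau\dot z+z=1$ during a time $p^+$ and $\tau\dot z+z=0$ during a time $p^-$. Its mean is thus $p^+/P$.

\smallskip\noindent\emph{Step 2: an exact recursion for the switching times.}
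Consider a solution with $R$-regular data, and let $t_0$, $E_0$ be given by Lemma~\ref{lem:start}. Let $\chi_2(r,s)$ be a fixed smooth function of $s-t_0(r)$ that increases from $0$ to $1$ within $(0,\delta)$. Given $E^\pm$ with $\|E^\pm\|_{C^4}\leq1/k$, build the half-cycles with data $(\pm v^+,E^\pm)$. By \eqref{eq:Pi}, $F^\pm(r,s):=s+\Pi^\pm(r,s)$ is a diffeomorphism in $s$. We claim that we can choose $E^\pm$ such that
\begin{equation}\label{eq:graph}
E^\mp(r,s,x)=(1-\chi_2)E_0(r,x)+\chi_2\,(E^\pm)^\sharp\big(r,(F^\pm)^{-1}(r,s),x\big).
\end{equation}
Indeed, iterate the right-hand side, starting from $E^\pm=E_0$. It is negligible in $C^4$, so all iterates stay in the ball. The half-cycle at $(r,s)$ only uses $E^\pm(r,s,\cdot)$, and $\Pi^\pm>\delta$. Hence the iterates no longer change on $\{s\leq t_0+n\delta\}$ after $n$ iterations, and their limit solves \eqref{eq:graph}.

Define $t_{n+1}:=F^\pm(r,t_n)$, with the sign $+$ for even $n$ and $-$ for odd $n$. We have $E^+(r,t_0,\cdot)=E_0$, and $\chi_2=1$ at $t_n$ for $n\geq1$. By $(\ast)$ and induction, $z_1(r,t_n+x)$ equals $Y^+(r,t_n,x)$ for even $n$ and $1-Y^-(r,t_n,x)$ for odd $n$. By \eqref{eq:Yb}, the lower and upper limits of $z_1(r,\cdot)$ are within $O(1/k)$ of $\zr e^{-\delta/\tau}$ and $1-(1-\zr)e^{-\delta/\tau}$. This proves (iii). Since the $\Phi^\pm$ telescope, we also have
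\begin{equation}\label{eq:rep}
z_1(r,t)=\sum_{n\text{ even}}\zeta^+(r,t_n,t-t_n)+\sum_{n\text{ odd}}\zeta^-(r,t_n,t-t_n),\qquad t\geq t_0(r).
\end{equation}

Let $V:=\|[v^+-\bar v_1]\|_T$, and let $\Delta^\pm$ be given by Lemma~\ref{lem:diff}. Minkowski's inequality and \eqref{eq:shift} give
\[
\|\Delta^\pm\|_T\leq\|[E^\pm-\bar E^\pm]_X\|_T+C_k+CV/k.
\]
As $\bar E^\mp=(\bar E^\pm)^\sharp$ does not depend on $s$, \eqref{eq:graph} and Lemma~\ref{lem:diff} give $\|[E^\mp-\bar E^\mp]_X\|_T\leq C_k+O(k^{-\infty})\|\Delta^\pm\|_T$. All these norms are finite, so
\begin{equation}\label{eq:Delta}
\|\Delta^+\|_T+\|\Delta^-\|_T\leq C_k+CV/k.
\end{equation}
The even and the odd switching times obey $t_{n+2}=t_n+\bar P+h^\pm(r,t_n)$, where
\[
h^\pm(r,s):=(\Pi^\pm-\bar\Pi^\pm)(r,s)+(\Pi^\mp-\bar\Pi^\mp)\big(r,F^\pm(r,s)\big).
\]
By \eqref{eq:Pi}, Lemma~\ref{lem:diff} and \eqref{eq:Delta},
\begin{equation}\label{eq:h}
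\|\bar P-P\|_{C^1}+\|h^\pm\|_{C^1}\leq\frac Ck,\qquad\|\bar P\|_{C^2}+\|h^\pm\|_{C^2}\leq C,\qquad\|[h^\pm]\|_T\leq C_k+\frac{CV}k.
\end{equation}

\smallskip\noindent\emph{Step 3: spatial averages.}
Let $w\in C^1(\Omega)$ be supported in a compact subset $K$ of the interior of $\Omega$, and let $d\in C^2(\Omega;[0,\bar d])$. Set
\[
b(t):=\int_\Omega w(r)\big(z_1(r,t-d(r))-\bar z_1(r)\big)\dd r.
\]
We claim that, uniformly for $w$ and $d$ in bounded sets,
\begin{equation}\label{eq:b}
\|b\|_T\leq C_k+CV/k,\qquad\|\dot b\|_T+\|\ddot b\|_T\leq C_k+CV/\sqrt k.
\end{equation}
For $j\leq2$, apply Lemma~\ref{lem:train} to the even and to the odd terms of the sequence $t_n+d$, with
\[
h(r,s)=h^\pm(r,s-d(r)),\qquad\psi(r,s,x)=w(r)\,\partial_x^j\zeta^\pm(r,s-d(r),x).
\]
Its hypotheses hold for large $k$ by (A4), \eqref{eq:h} and \eqref{eq:Yb}, with $\Gamma=C\Gamma_j\mathbf 1_{[-L,L]}$. Here $\|\Gamma\|_{L^2}$ is $O(1)$ for $j=0$ and $O(\sqrt k)$ otherwise. The remainders $\mathcal R_j^\pm$ thus satisfy the bounds in \eqref{eq:b}.

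The threshold on $k$ in this application depends on $K$, through the cutoff $g$ and the interval $\II$. We first take for $K$ a set outside which the kernels $w_{i1}(r,\cdot)$ vanish. General test functions are treated in Step 5.

Differentiating $\int\zeta(r,s,t-s)\dd s=\int\zeta(r,t-x,x)\dd x$ in $t$ gives
\[
\int\partial_x^j\zeta(r,s,t-s)\dd s=\int\partial_s^j\zeta(r,t-x,x)\dd x.
\]
By \eqref{eq:rep} and the definition of $\bar z_1$, we obtain for $t\geq\max t_0+\bar d$
\[
b^{(j)}(t)=\sum_\pm\bigg(\mathcal R_j^\pm(t)+\int_\Omega\frac w{\bar P}\int\partial_s^j(\zeta^\pm-\bar\zeta^\pm)(r,t-d-x,x)\dd x\dd r\bigg).
\]
Lemma~\ref{lem:diff} and \eqref{eq:Pi} give $|\partial_s^j(\zeta^\pm-\bar\zeta^\pm)|\leq C\Delta^\pm$. Hence \eqref{eq:b} follows from \eqref{eq:Delta}.

\smallskip\noindent\emph{Step 4: closing the loop.}
We apply \eqref{eq:b} with $w=w_{21}(r,\cdot)$ and $d=d_{21}(r,\cdot)$. Delays and the filter $(1+\tau_2\partial_t)^{-1}$ have gain at most one for $\|\cdot\|_T$, up to a constant due to the initial history. The Minkowski and Cauchy--Schwarz inequalities give
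\[
\|z_2-\bar z_2\|_T\leq C+\ell_2\|v_2-\bar v_2\|_T,\qquad\|v_2-\bar v_2\|_T\leq C_k+\frac{CV}k+\|w_{22}\|_{L^2}\|z_2-\bar z_2\|_T.
\]
By (A3),
\begin{equation}\label{eq:z2}
\|z_2-\bar z_2\|_T+\|v_2-\bar v_2\|_T\leq C_k+CV/k.
\end{equation}
The equation of $z_2$ and \eqref{eq:b} then bound $\|\partial_tz_2\|_T$, $\|\partial_tv_2\|_T$ and $\|\partial_t^2z_2\|_T$, in this order, by $C_k+CV/\sqrt k$.

Each derivative of $v_1-\bar v_1-\nu$ of order at most two is a finite sum of terms
\[
\int_{\Omega_i}\tilde w(r,r')\,\partial_t^j(z_i-\bar z_i)\big(r',t-d_{1i}(r,r')\big)\dd r',\qquad j\leq2,
\]
where $\tilde w$ is smooth, and supported in $r'\in K$ if $i=1$. Therefore $V\leq C_k+\|[\nu]\|_T+CV/\sqrt k$. Since $V$ is finite, we conclude that for large $k$,
\begin{equation}\label{eq:V}
V\leq C_k+2\|[\nu]\|_T\leq C_k+C\|\nu\|_{H^2(\Omega\times(0,T))}.
\end{equation}

\smallskip\noindent\emph{Step 5: conclusion.}
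We need the first bound of \eqref{eq:b} for $d=0$ and $w=\varphi$, with a threshold on $k$ that does not depend on the support of $\varphi$. In the proof of Lemma~\ref{lem:train}, this support affects the threshold only through the constant $\eta$ of Lemma~\ref{lem:mix}. That constant can be chosen to depend only on an upper bound for $|\II|$. Indeed, the mass of $f$ is at most $\|g\|_{L^1}+C_0m$, where $C_0$ depends only on such a bound. Split the two cases at the end of the proof of Lemma~\ref{lem:mix} at $m=\|g\|_{L^1}$ instead of $m=1$. The middle term of \eqref{eq:id} is then at most $Cm\,\Xi+(2+C_0)^2\eta m^2$. So a single $k^\star$ serves for all $\varphi$, and (i) follows from \eqref{eq:b}, \eqref{eq:z2} and \eqref{eq:V}.

Finally, assume $\nu\in H^2(\Omega\times\R_+)$ and let $T\to\infty$. The functions $\langle\varphi,z_1-\bar z_1\rangle_{L^2}$ and $v_i-\bar v_i$ are square integrable, on $\R_+$ and on $\Omega_i\times\R_+$ respectively. They are uniformly continuous, because $\partial_tz_1$ and $\partial_tz_2$ are bounded. Hence they tend to zero uniformly as $t\to\infty$. The equation of $z_2$ gives $z_2\to S_2(\bar v_2)=\bar z_2$ uniformly. Since $z_1$ is bounded and the test functions $\varphi$ are dense in $L^2(\Omega)$, we get $z_1\rightharpoonup\bar z_1$. This proves (ii).
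\end{proof}

\section{Remarks}\label{sec:rem}

Assumption (A4) is a design rule and does not restrict the field. Indeed,
\[
P=\tau_1\log\Big(1+\frac{e^{\delta/\tau_1}(e^{\delta/\tau_1}-1)}{\zr(1-\zr)}\Big)
\]
has a negative derivative with respect to $\zr\in(0,1/2)$ and tends to infinity as $\zr\to0$. For any $\tau_1$ and $\delta$, one can therefore choose $\zr$ so that $P(r)=P_0+r_1$, with $P_0$ large. If $\tau_1$ is constant, any non-constant affine reference with values in $(0,1/2)$ satisfies (A4) for all $\delta>0$.

On the other hand, (A4) cannot be dropped. Suppose that $\nu=0$, that $\tau_1$, $\alpha$, $I_1^\star$ and $\zr$ are constant, and that $w_{1j}$ and $d_{1j}$ depend on $r'$ only. If $z_1$ is initially uniform in space, it remains so. The proof of (iii) does not use (A4), so the spatial mean of $z_1$ then oscillates with amplitude $1-e^{-\delta/\tau_1}+O(1/k)$. Thus, on a homogeneous field, a uniform reference sustains a large collective rhythm, whereas a graded one suppresses it at sufficiently high gain.

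The equilibrium found in \cite{BTCA} is also an equilibrium of \eqref{eq:z}--\eqref{eq:cont} for every $\delta$ when $\nu=0$, and it satisfies $z_1^\star=\zr+O(1/k)$. By (iii), none of the solutions in Theorem~\ref{th:main} converges to it strongly. Their weak limit differs from it too for large $k$, since $p^+/P=\zr$ only where $\zr=1/2$. What the feedback achieves with a latency is therefore desynchronization and not stabilization.

Regular data include every bounded solution of the unstimulated, undisturbed field that is defined for all negative times, with a bound $R$ that depends only on the model. To see this, bound the time derivatives by differentiating \eqref{eq:z}, deduce that $v_1$ is smooth, and write $z_1(r,t)=\tau_1^{-1}\int_0^\infty e^{-s/\tau_1}S_1(v_1(r,t-s))\dd s$. One start-up and one threshold $k^\star$ thus serve for all spontaneous regimes, whether stationary, periodic or chaotic. Assumption (A2) allows delays proportional to $|r-r'|$ when the two nuclei are disjoint and $w_{11}$ vanishes near the diagonal, for instance when $w_{11}=0$.

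The result has several limitations. As in \eqref{eq:cont} with $\delta=0$, each site needs its own measurement and stimulation. The stimulation does not vanish and has amplitude of order $k$, although it can be clipped at a level independent of $k$, with no effect on the solution, when $S_1'$ has compact support. The proof gives square integrability in time but no decay rate. Finally, we do not know whether weak convergence persists for rough initial histories, without the priming pulse, or when the kernels $w_{i1}$ do not vanish near the boundary.

\end{document}
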